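# ON THE NUMBER OF GRADIENT EVALUATIONS NEEDED FOR SMOOTH CONVEX MINIMIZATION IN n VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A common way to minimize a function of $n$ variables is to begin with a gradient method and finish with a secant method. Polak [18] gave an algorithm of this kind, which renews one column of an approximate hessian at each step, and proved that it converges superlinearly. Explicit superlinear bounds have since been found for several quasi-Newton methods (see, for example, [12], [19]). These results do not tell us how long the first, linearly convergent phase *has* to last, or whether an entirely different method could do much better.

The usual lower bounds do not answer this question either. For $\mu$-strongly convex functions with an $L$-Lipschitz gradient, the bound $\sqrt{L/\mu}\,\ln(1/\varepsilon)$ is proved for a number of steps smaller than the dimension [17], [20]. Secant methods, however, come into their own only after about $n$ steps. For fixed $n$ and arbitrarily small $\varepsilon$, the best general lower bound known to us is that of Nemirovsky and Yudin [16, Ch. 7]. It is of order $(m/\ln m)\ln(1/\varepsilon)$, with $m=\min\{n,\sqrt{L/\mu}\}$. The fixed dimension bounds in [2] apply to a restricted family of linear iterations. For randomized methods, a bound of order $m$, up to logarithms, is given in [5]. Lower bounds for methods which evaluate hessians are given in [3], [21].

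In this paper we determine the number $N$ of evaluations of the function and its gradient needed to come within $\varepsilon$ of the minimum value. We suppose that a minimizer lies in the unit ball, that the constants of the problem are known, and that arithmetic is exact and free. Our upper bounds are deterministic, and our lower bounds hold for all randomized methods. The symbol $\asymp$ denotes equality up to absolute constant factors.

Our first result, theorem (26), states that for every $n\ge1$ and $\mu\ge0$, provided $L/\mu$ and $L/\varepsilon$ exceed an absolute constant,

$$N\asymp m\ln\Big(2+\frac{L}{m^2\varepsilon}\Big),\qquad m=\min\Big\{n,\sqrt{L/\mu},\sqrt{L/\varepsilon}\Big\}.$$

This removes the factor $\ln m$. In particular, the accelerated gradient method is optimal at all these accuracies as soon as $n\ge\sqrt{L/\mu}$.

Our second result, theorem (30), concerns functions with an $M$-Lipschitz hessian. Let $\mu=1$ and $M\ge1$, and let $L$ and $1/\varepsilon$ exceed an absolute constant. If $M\ge m^6$ or $n\ge m\ln m$, then

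$$N\asymp\min\Big\{m\ln\frac{L}{m^2\varepsilon},\ \ m\ln M+n+\frac{n\ln\ln(1/\varepsilon)}{\ln(n+1)}\Big\}.$$

In the remaining case our bounds differ by a factor of order at most $\ln(n+1)$. The three terms of the sum are the costs of reaching the region of fast convergence, of forming one hessian, and of running Polak's secant iteration.

The main new tool is a family of functions on which a method must spend about $m$ evaluations to reduce the error by a constant factor, any number of times in succession, in the same variables.

## 2. The Gradient-Secant Method

We wish to solve

$$\min\{f(z)\mid z\in\mathbb R^n\}.\tag{1}$$

We write $g=\nabla f$ and $H=\nabla^2f$. Norms are Euclidean, or the induced operator norms, unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $C_0$ is a fixed, sufficiently large absolute constant.

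**2. Assumptions:** We are given $\mu\ge0$, $\varepsilon>0$, $L\ge C_0\max\{\mu,\varepsilon\}$ and $M\in(0,\infty]$, such that

(a) $f(z)-\frac\mu2\|z\|^2$ is convex and $g$ is $L$-Lipschitz;

(b) $f$ has a minimizer $\hat z$ with $\|\hat z\|\le1$;

(c) if $M<\infty$, then $H$ exists and is $M$-Lipschitz. ¤

**3. Definition:** An *evaluation* at $z$ returns $f(z)$ and $g(z)$. A *method* chooses each evaluation point, and its output, as a measurable function of the earlier answers and a random seed. The *gap* of $z$ is $f(z)-f(\hat z)$. We let $N$ be the least number such that some method, using at most $N$ evaluations, outputs a point of gap at most $\varepsilon$ with probability at least $4/5$, for every $f$ satisfying (2). ¤

With $L/0=\infty$, we set

$$m=\min\Big\{n,\sqrt{L/\mu},\sqrt{L/\varepsilon}\Big\},\qquad G=m\ln\Big(2+\frac L{m^2\varepsilon}\Big).\tag{4}$$

We shall use three known facts.

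(i) Nesterov's accelerated method, started at $z$, reaches gap at most $4L\|z-\hat z\|^2/k^2$ in $k$ evaluations [17]. When $\mu>0$, restarting it every $\lceil6\sqrt{L/\mu}\,\rceil$ steps therefore gives gap at most $\eta$ in $C\sqrt{L/\mu}\,\ln(2+\mu/\eta)$ evaluations.

(ii) Suppose that a convex body contains $\hat z$ and that the gap is at most $V$ on it. Then the center of gravity method reaches gap at most $V(1-1/e)^{k/n}$ in $k$ evaluations [7, Sec. 2.1].

(iii) A closed half space containing the centroid of a log-concave density carries at least the fraction $1/e$ of its mass [14].

Facts (i) and (ii) do not give the bound $CG$ when $\varepsilon$ is slightly below $L/n^2$. For that range we combine acceleration with cuts. A different combination appears in [8]. The coupling in step 1 below is that of [1], and the comparison with a Gaussian in the proof is borrowed from margin bounds in learning theory [13].

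**5. Algorithm:**

Data: $K=L/(n^2\varepsilon)$, assumed to lie in $[1,n]$; $\tau=K/n$; $\gamma=1/(K\sqrt n)$.

Step 0: Take $2n$ steps of the accelerated method from the origin to obtain $y$, and evaluate at $y$. Let $w$ be the density of $\mathcal N(0,I/n)$.

Step 1: Let $\bar z$ be the centroid of $w$. Evaluate at $x=(1-\tau)y+\tau\bar z$. If $g(x)=0$, output $x$ and stop.

Step 2: If $f(x)-\|g(x)\|^2/(2L)\le f(y)-\tau\varepsilon/2$, replace $y$ by $x-g(x)/L$, evaluate there, and go to step 1; else go to step 3.

Step 3: Set $u=g(x)/\|g(x)\|$ and multiply $w(z)$ by $\exp(-\max\{0,1+\langle u,z-\bar z\rangle/\gamma\})$.

Step 4: If step 3 has been executed at least $7n\ln(5K)$ times, output $y$ and stop; else go to step 1. ¤

**6. Lemma:** Under assumptions (2), algorithm (5) outputs a point of gap at most $\varepsilon$ after at most $Cn\ln(5K)$ evaluations.

**Proof:** After step 0, the gap of $y$ is at most $K\varepsilon$. Each replacement in step 2 lowers $f(y)$ by at least $\tau\varepsilon/2$, so there are at most $2K/\tau=2n$ replacements. This proves the bound on evaluations.

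Suppose that the output has gap larger than $\varepsilon$. Then so has every earlier $y$. Since $\bar z-x=\frac{1-\tau}{\tau}(x-y)$, convexity gives, whenever step 3 is reached,

$$\langle g(x),\bar z-\hat z\rangle\ge f(y)-f(\hat z)+\frac{f(x)-f(y)}\tau>\frac\varepsilon2+\frac{\|g(x)\|^2}{2L\tau}\ge\gamma\|g(x)\|.\tag{7}$$

Let $T$ be the number of executions of step 3. The function $w$ stays log-concave. By (iii), each execution multiplies its integral by at most $1-(1-1/e)/e<e^{-1/4}$. Thus $\ln\int w\le-T/4$ at the end.

Now let $P=\mathcal N(\hat z,\gamma^2I/16)$. By (7), the maximum appearing in step 3 has $P$-expectation at most $1/(4\sqrt{2\pi})<1/10$. The relative entropy of $P$ with respect to $\mathcal N(0,I/n)$ is

$$\frac n2\Big(\frac1{16K^2}-1+\ln(16K^2)+\|\hat z\|^2\Big)\le n\ln(5K).$$

Jensen's inequality therefore gives $\ln\int w\ge-n\ln(5K)-T/10$. Hence $T<7n\ln(5K)$, which contradicts step 4. ¤

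**8. Theorem:** Under assumptions (2), a deterministic method reaches gap at most $\varepsilon$ in $CG$ evaluations.

**Proof:** If $m<n$, use (i). If $m=n$, then $K=L/(n^2\varepsilon)\ge1$. For $K\le n$, use lemma (6). For $K>n$, use (ii) on the unit ball with $V=2L$, and note that $2L/\varepsilon\le2K^3$. ¤

We now take advantage of a Lipschitz hessian. The choice $\mu=1$ below only fixes the scale of $f$.

**9. Assumption:** Assumptions (2) hold with $\mu=1$, $1\le M<\infty$ and $\varepsilon\le1/C_0$. ¤

In this case $m=\min\{n,\sqrt L\}$. We set

$$S(M)=m\ln M+n+\frac{n\ln\ln(1/\varepsilon)}{\ln(n+1)}.\tag{10}$$

We also define

$$l(i)=\max\{0,i-n+1\},\quad \alpha_0=1,\quad \alpha_{i+1}=\alpha_i+\alpha_{l(i)},\quad \omega_i=\frac{2^{-\alpha_i}}{6M}.\tag{11}$$

The *difference matrix* at $z$ with increment $\delta$ has the columns $[g(z+\delta e_j)-g(z)]/\delta$. Each is within $M\delta/2$ of $H(z)e_j$. Step 4 below is the column update of [18].

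**12. Algorithm:**

Data: $i^*=2n\lceil\ln\log_2(1/\varepsilon)/\ln(n+1)\rceil$, $\delta=\omega_{i^*}/\sqrt n$, $\eta=1/(1152M^2)$.

Step 0: If $\sqrt L\le n$, find $z_0$ of gap at most $\eta$ by the restarted accelerated method and go to step 2; else go to step 1.

Step 1: Compute the difference matrix $B$ at the origin with increment $1/(M\sqrt n)$. Let $q(z)=f(0)+\langle g(0),z\rangle+\frac12\langle z,Bz\rangle$, and let $q_{\min}$ be its minimum on the unit ball. Find $z_0$ of gap at most $\eta$ by the center of gravity method on $\{z\mid\|z\|\le1,\ q(z)\le q_{\min}+M\}$.

Step 2: Let $H_0$ be the difference matrix at $z_0$ with increment $\delta$. Set $i=0$.

Step 3: Set $z_{i+1}=z_i-H_i^{-1}g(z_i)$. If $i+1=i^*$, output $z_{i+1}$ and stop.

Step 4: Set $j=1+(i\bmod n)$. Obtain $H_{i+1}$ by replacing column $j$ of $H_i$ with $[g(z_{i+1}+\delta e_j)-g(z_{i+1})]/\delta$. Set $i=i+1$ and go to step 3. ¤

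**13. Theorem:** Under assumption (9), algorithm (12) is well defined and reaches gap at most $\varepsilon$ in $CS(M)$ evaluations.

**Proof:** In step 1, $\|B-H(0)\|\le1/2$. Hence $q$ is convex, and $|f-q|\le\frac14+\frac M6\le\frac M2$ on the unit ball. The set used in step 1 is therefore a convex body which contains $\hat z$, and the gap is at most $2M$ on it. By (i) and (ii), finding $z_0$ takes at most $C(n+m\ln M)$ evaluations. The remaining steps take at most $n+1+2i^*$.

We prove by induction that, for $0\le i<i^*$,

$$\|H_i^{-1}\|\le2,\qquad\|z_{i+1}-z_i\|\le\omega_i,\qquad\|g(z_{i+1})\|\le\omega_{i+1}/2.$$

Every column of $H_i$ was computed at some $z_l$ with $l(i)\le l\le i$. Let $P_l$ be the coordinate projection onto those columns of $H_i$ which were computed at or before time $l$. Apart from the differencing error, whose norm is at most $M\omega_{i^*}/2$, the matrix $H_i-H(z_i)$ equals $\sum_{l=l(i)}^{i-1}[H(z_l)-H(z_{l+1})]P_l$. Since $\omega_{l+1}\le\omega_l/2$, the induction hypothesis gives

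$$\|H_i-H(z_i)\|+M\omega_i\le M\sum_{l=l(i)}^{i}\omega_l+\frac{M\omega_{i^*}}2\le3M\omega_{l(i)}\le\frac14.\tag{14}$$

As $H(z_i)\succeq I$, it follows that $\|H_i^{-1}\|\le2$.

For $i\ge1$ we obtain $\|z_{i+1}-z_i\|\le2\|g(z_i)\|\le\omega_i$. For $i=0$, strong convexity gives $\|z_0-\hat z\|\le1/(24M)$. Then $g(z_0)=\bar H(z_0-\hat z)$, where the averaged hessian $\bar H$ satisfies $\|\bar H-H_0\|\le1/2$. Hence $\|z_1-z_0\|\le2\|z_0-\hat z\|\le\omega_0$. In both cases, Taylor's formula and (14) give $\|g(z_{i+1})\|\le3M\omega_{l(i)}\omega_i=\omega_{i+1}/2$, which completes the induction.

Finally, (11) implies $\alpha_{i+2n}\ge(n+1)\alpha_i$. Thus $\|g(z_{i^*})\|\le\varepsilon$, and the gap is at most $\varepsilon^2/2$. ¤

## 3. Lower Bounds

We shall construct random functions satisfying (2). To bound $N$ from below, it is enough to fix the seed of a method and show that it fails with probability greater than $1/5$.

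Our first construction starts from the maxima of functions of single coordinates used for nonsmooth problems in [16], [4]. As in [10], we separate the terms of the maximum by offsets and smooth it locally. Here the offsets are random, and the construction is repeated on scales which decrease by a fixed ratio, independent of the dimension.

One scale is described by the following game. Let $\sigma_1,\dots,\sigma_d$ be uniform in $\{-1,1\}$ and $\xi_1,\dots,\xi_d$ uniform in $[\frac14,\frac12]$, all independent. For $u\in\mathbb R^d$, set

$$a_i(u)=|u_i-\sigma_i|-\xi_i,\qquad A(u)=\max_ia_i(u).$$

A player who asks $u$ receives the list of all triples $(i,\sigma_i,\xi_i)$ with $a_i(u)\ge A(u)-1/(64d)$. The question *wins* if $A(u)<1/2$.

**15. Lemma:** Let $T=\max\{1,\lfloor d/12\rfloor\}$. For every adaptive strategy, the probability that one of the first $T$ questions wins is at most $1/2$.

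**Proof:** If $\sigma_iu_i\le0$, then $a_i(u)\ge1/2$. This settles the case $T=1$.

In general, let $W$ be the event of a win, and $E_i$ the event that $i$ is listed, within $T$ questions. Compare the true game with the *reduced* game, in which the same strategy is used but index $i$ is deleted. The reduced game is independent of $(\sigma_i,\xi_i)$. Let $u^t$ be its questions, let $b_t=\max_{j\ne i}a_j(u^t)$, and let $W_i$ be the event that $b_t<1/2$ for some $t\le T$. The two games have the same questions up to and including the one at which $i$ is first listed.

If $i$ is first listed at time $t$, then either it is the unique maximizing index at that time, or $b_t-1/(64d)\le a_i(u^t)\le b_t$. The first alternative accounts for at most $T$ indices in all. Given $\sigma_i$ and the reduced game, the second confines $\xi_i$ to $T$ intervals of length $1/(64d)$, and so has probability at most $T/(16d)$. Therefore $\sum_i\Pr(E_i)\le2T$.

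On $W_i$, consider the first $t$ with $b_t<1/2$. With conditional probability at least $1/2$ we have $\sigma_iu^t_i\le0$, and then $i$ is listed in the true game by time $t$. Thus $\Pr(W_i)\le2\Pr(E_i)$. Since $W\subset E_i\cup W_i$, we get $\Pr(W)\le3\Pr(E_i)$. Averaging over $i$ gives $\Pr(W)\le6T/d$, which is at most $1/2$ when $d\ge12$. ¤

Now fix $J\ge2$, and take independent copies $(\sigma_r,\xi_r)$, $0\le r<J$, of the data of this game. Let $h_r=64^{-r}$, $p_0=0$ and $p_{r+1}=p_r+h_r\sigma_r$. For $r<J$, the *pieces of round $r$* are the $2d$ functions

$$\tfrac12\|x-p_r\|^2+64\,d\,h_r\big[\pm(x_i-p_{r+1,i})-h_r\xi_{r,i}\big],\qquad i=1,\dots,d.\tag{16}$$

Their maximum is

$$Q_r(x)=\tfrac12\|x-p_r\|^2+64\,d\,h_r^2A_r(x),$$

where $A_r(x)$ is the value of $A$ in game $r$ at $u=(x-p_r)/h_r$. Round $J$ has the single piece $Q_J(x)=\frac12\|x-p_J\|^2$.

Enumerate all the pieces as $q_k$, and set $\delta_k=h_r^2$ when $q_k$ belongs to round $r$. With $\psi(s)=\frac14\max\{s,0\}^4$, define

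$$F(x)=\min_{t\in\mathbb R}\Big\{t+\sum_k\delta_k\psi(s_k)\Big\},\qquad s_k=\frac{q_k(x)-t}{\delta_k}.\tag{17}$$

The minimizing $t=t(x)$ is the unique root of $\sum_k\psi'(s_k)=1$. Hence every $s_k\le1$, that is,

$$t(x)\ge Q_r(x)-h_r^2,\qquad r=0,\dots,J.\tag{18}$$

By the implicit function theorem, $t(\cdot)$ is twice continuously differentiable. Since $\nabla F=\sum_k\psi'(s_k)\nabla q_k$, the function $F$ is three times continuously differentiable. Call $q_k$ *active* at $x$ if $q_k(x)>t(x)$. Deleting inactive pieces does not change $t(x)$, $F(x)$ or $\nabla F(x)$.

**19. Lemma:** (a) If $r<J$ and $A_r(x)\ge1/2$, then no piece of a later round is active at $x$. (b) At every $x$, the active pieces belong to at most two consecutive rounds. (c) At $p_J$, only $Q_J$ is active.

**Proof:** Let $y_r=\|x-p_J\|_\infty/h_r$. We have $\|p_J-p_r\|_\infty\le2h_r$ and $\|p_J-p_{r+1}\|_\infty\le h_r/32$. Hence, for $r<J$,

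$$y_r-\tfrac{17}{32}\le A_r\le y_r-\tfrac7{32}.\tag{20}$$

Also, $Q_r-Q_J=64dh_r^2A_r+\langle p_J-p_r,x-p_J\rangle+\frac12\|p_J-p_r\|^2$. Therefore

$$A_r-\frac{y_r}{32}\le\frac{Q_r-Q_J}{64dh_r^2}\le A_r+\frac{y_r+1}{32}\le2y_r-\frac3{16}.\tag{21}$$

If $A_r\ge1/2$, then (20) gives $y_r\le3A_r$. By (18) and (21),

$$\frac{t-Q_J}{64dh_r^2}\ge\frac{29}{32}A_r-\frac1{64}\ge\frac78A_r.$$

In particular $Q_J<t$. For $r<l<J$, (21) gives

$$\frac{Q_l-Q_J}{64dh_r^2}\le2y_r\frac{h_l}{h_r}\le\frac3{32}A_r,$$

so that $Q_l<t$. This proves (a).

Suppose that a piece of round $r<J$ is active. Then $Q_r>t\ge Q_J-h_r^2$, and (21) gives $y_r>1/12$. This proves (c). If $r+1<J$, it also gives $y_{r+1}>5$, so that $A_{r+1}\ge1/2$ by (20). By (a), no round after $r+1$ is active. This proves (b). ¤

**22. Lemma:** The minimizer of $F$ is $p_J$, and $I\preceq\nabla^2F\preceq Cd^2I$. The hessian of $F$ is Lipschitz with constant $Cd^4\,64^J$.

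**Proof:** Fix $x$ and a unit vector $v$. Let $\gamma_k=\langle\nabla q_k(x),v\rangle$ and $\bar\gamma=\langle\nabla t(x),v\rangle$. Differentiating $\sum_k\psi'(s_k)=1$ shows that $\bar\gamma$ is the mean of the $\gamma_k$ with weights $\psi''(s_k)/\delta_k$. All pieces have hessian $I$, so the derivative of $\gamma_k-\bar\gamma$ along $v$ is the same for every $k$. Consequently,

$$D^2F[v,v]=1+\sum_k\frac{\psi''(s_k)}{\delta_k}(\gamma_k-\bar\gamma)^2,\qquad D^3F[v,v,v]=\sum_k\frac{\psi'''(s_k)}{\delta_k^2}(\gamma_k-\bar\gamma)^3.\tag{23}$$

Thus $\nabla^2F\succeq I$, and $\nabla F(p_J)=0$ by lemma (19)(c).

Only active pieces contribute to (23), and for them $\psi''\le3$ and $\psi'''\le6$. Let $r$ be the first active round. By lemma (19)(b), at most $4d$ pieces are active, at most four of them belong to any one coordinate, and each has $\delta_k\ge h_r^2/4096$. An active piece belonging to coordinate $i$ satisfies

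$$|\gamma_k-\langle x-p_r,v\rangle|\le64dh_r|v_i|+\sqrt d\,h_r.$$

For $Q_J$, if it is active, the same holds without the first term on the right.

The first sum in (23) cannot decrease when the mean $\bar\gamma$ is replaced by $\langle x-p_r,v\rangle$. It is therefore at most $Cd^2$. Moreover $|\gamma_k-\bar\gamma|\le130dh_r$ for active pieces, so the second sum has magnitude at most $Cd^4/h_r$. Polarization gives the Lipschitz bound. ¤

**24. Lemma:** There is an absolute constant $C_1\ge1$ with the following property. Suppose that integers $1\le d\le n$ and $J\ge2$, and a number $\lambda\ge\mu$, satisfy

$$C_1\lambda d^2\le L,\qquad C_1\lambda d^5\,64^J\le M,\qquad\varepsilon\le\lambda\,64^{-2J}.\tag{25}$$

Then $N\ge dJ/96$.

**Proof:** Write $z=(z',z'')\in\mathbb R^d\times\mathbb R^{n-d}$ and let

$$f(z)=\frac\lambda{4d}F(2\sqrt d\,z')+\frac\lambda2\|z''\|^2.$$

Since $\|p_J\|\le2\sqrt d$, lemma (22) shows that $f$ satisfies (2) if $C_1$ is large enough. We may regard the method as evaluating $F$ at the points $x=2\sqrt d\,z'$. Let $T\ge d/24$ be as in lemma (15), and suppose that the method uses at most $(J-1)T/2$ evaluations. For the analysis, continue its sequence of points indefinitely by repeating the origin.

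Divide this sequence into phases $0,\dots,J-2$. Phase $0$ begins with the first point. Phase $r$ ends at its first point with $A_r<1/2$, and that same point begins phase $r+1$.

Consider a point of phase $r$ with $A_r\ge1/2$. All later rounds are inactive there, by lemma (19)(a). By (18), so are the pieces of round $r$ whose indices would not be listed in game $r$. The answer can thus be computed from the earlier rounds and the list.

It follows that the history up to the choice of the first point of phase $r$ depends only on the earlier rounds. Given those rounds, the method acts during phase $r$ as a strategy in game $r$.

Call a phase *long* if it does not end within its first $T$ points, or if it never begins. By lemma (15), each phase is long with probability at least $1/2$, conditionally on the earlier rounds. Hence, with probability at least $1/2$, at least $(J-1)/2$ phases are long. In that case the method stops before phase $J-2$ has ended.

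The event that it stops this early, and its output $x$ on this event, are determined by rounds $0,\dots,J-2$. With conditional probability at least $1/2$, at least $d/2$ indices satisfy $\sigma_{J-1,i}(x_i-p_{J-1,i})\le0$. Then $\|x-p_J\|^2\ge dh_{J-1}^2/2$, and the gap for $f$ is at least $\lambda h_{J-1}^2/16>\varepsilon$.

The method thus fails with probability at least $1/4$. Hence $N>(J-1)T/2\ge dJ/96$. ¤

**26. Theorem:** Under assumptions (2) with $M=\infty$, we have $cG\le N\le CG$.

**Proof:** The upper bound is theorem (8). For the lower bound, let

$$D=64^2\sqrt{C_1},\qquad d=\max\{1,\lfloor m/D\rfloor\},\qquad\lambda=\frac L{C_1d^2},$$

and take $C_0\ge D^2$. Then $\lambda\ge64^4\max\{\mu,\varepsilon\}$. This follows from (2) when $d=1$, and from $d\le m/D$ otherwise.

Let $J$ be the largest integer with $64^{2J}\le\lambda/\varepsilon$. Then $J\ge2$ and (25) holds. Since $m/(2D)\le d\le m$, we have $dJ\ge cG$, and lemma (24) applies. ¤

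It remains to account for the last two terms of (10). Both will follow from one lemma on linear equations. A *Wishart matrix* of size $d$ with $\nu\ge d$ degrees of freedom is $W=XX^T$, where $X$ is a $d\times\nu$ matrix of independent standard normal entries. We use the following classical facts [15, Sec. 3.2].

(iv) For a fixed unit vector $v$, the Schur complement of $\langle v,Wv\rangle$ in $W$ is independent of $Wv$. It is Wishart of size $d-1$ with $\nu-1$ degrees of freedom.

(v) We have $W^{-1}e_1=(W^{-1})_{11}\,(1,\beta)$. Here $1/(W^{-1})_{11}$ has the law $\chi^2_{\nu-d+1}$. The vector $\beta$ has the law of $\zeta/\chi_{\nu-d+2}$, where $\zeta$ is standard normal in $\mathbb R^{d-1}$ and independent of the denominator.

The use of (iv) against adaptive methods is due to [5].

**27. Lemma:** Let $n\ge16$ and $T\le n/2$. Let $W$ be Wishart of size $n$ with $\nu$ degrees of freedom, and let $x^*=W^{-1}b$ for a fixed $b\ne0$. Suppose that each of $v_1,\dots,v_T$ is chosen as a function of the earlier products $Wv_j$, and let $V$ be their span. Then

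$$\mathbb E\,\frac{\|x^*\|^2}{\operatorname{dist}(x^*,V)^2}\le\Big(1+\frac{4(\nu-n+3)}n\Big)^T.$$

**Proof:** Enlarging $V$ if necessary, we may take the $v_j$ orthonormal. Let $V_k$ be the span of the first $k$ of them, and let $W_k$ be the Schur complement of $W$ on $V_k^\perp$. Given the first $k$ products, $Wv_{k+1}$ and $W_kv_{k+1}$ determine each other. By induction and (iv), the conditional law of $W_k$ is Wishart of size $d=n-k$ with $\nu-k$ degrees of freedom.

Let $w_k$ be the projection of $x^*$ onto $V_k^\perp$. Block elimination gives $w_k=W_k^{-1}b_k$, where $b_k$ is determined by the first $k$ products. Suppose inductively that $w_k\ne0$ almost surely. Choose an orthonormal basis of $V_k^\perp$ whose first vector is along $b_k$, and whose first two vectors span a plane containing $v_{k+1}$. By (v), the direction of $w_k$ is distributed as that of $(\chi_{\nu-n+2},\zeta)$.

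Passing from $w_k$ to $w_{k+1}$ leaves the last $d-2$ coordinates unchanged. Hence $w_{k+1}\ne0$ almost surely, and the conditional expectation of $\|w_k\|^2/\|w_{k+1}\|^2$ is at most

$$1+\mathbb E\,\chi^2_{\nu-n+3}\cdot\mathbb E\,\frac1{\chi^2_{d-2}}=1+\frac{\nu-n+3}{d-4}.$$

Since $d-4\ge n/4$, the result follows by taking these conditional expectations in succession. ¤

**28. Lemma:** Under assumption (9), $N\ge c\min\{G,n\}$.

**Proof:** The two functions $\frac12\|z\pm e_1\|^2$ show that $N\ge1$. We may therefore assume that $n$, and hence $m$, exceeds a large absolute constant.

Let $k=\lceil C_2n/m\rceil\le n$, where $C_2$ is an absolute constant, and let $\nu=n+k-1$. The smallest singular value of $X$ is below $k/(se\sqrt\nu)$ with probability at most $s^{-k}$, for $s\ge1$ [11, Prop. A.3]. The largest exceeds $\sqrt\nu+\sqrt n+s$ with probability at most $e^{-s^2/2}$ [9, Thm. II.13]. Thus, with probability at least $0.95$, the spectrum of $W$ lies in $[ck^2/n,Cn]$. For $C_2$ large enough, a fixed multiple $B$ of $W$ then has its spectrum in $[1,m^2]\subset[1,L]$.

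For every $j\ge1$, a $\chi_j^2$ variable lies in $[cj,Cj]$ with probability at least $0.99$. By (v), we can therefore fix a multiple $b$ of $e_1$ such that $c\le\|B^{-1}b\|\le1$ with probability at least $0.95$.

On these two events, $f(z)=\frac12\langle z,Bz\rangle-\langle b,z\rangle$ satisfies (2), and each evaluation is supplied by one product with $W$. Count the output as one more evaluation point, and suppose that $T=N+1\le n/2$. By lemma (27) and Markov's inequality, with probability at least $0.8$ both events occur and the output has gap at least $c\,e^{-CT/m}$.

Since $\varepsilon\le1/C_0$, this forces $T\ge cm\ln(1/\varepsilon)$. In all cases, then, $N\ge c\min\{n,m\ln(1/\varepsilon)\}$. This gives the claim both when $m=n$ and when $m=\sqrt L$. ¤

**29. Lemma:** Under assumption (9), $N\ge c\,n\ln\ln(1/\varepsilon)/\ln(n+1)-Cn$.

**Proof:** Let $R_0$ be a small absolute constant and let $R_{j+1}=R_j^{5n}$. Fix a smooth function $\phi$ which equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. We construct functions $f_j$, each quadratic, with hessian $U_j$, on the closed ball $B_j$ of radius $R_j$ about its minimizer $x_j$.

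Start with $f_0(z)=\|z\|^2$. Writing $y=U_j^{1/2}(z-x_j)$, set

$$f_{j+1}(z)=f_j(z)+\phi\Big(\frac{\|z-x_j\|}{R_j}\Big)\Big[\tfrac12\langle y,(Y_j-I)y\rangle-\langle b_j,y\rangle\Big],$$

where $Y_j$ is symmetric, $\|Y_j-I\|\le R_j^2$ and $\|b_j\|\le R_j^3$.

The added term has second derivative of norm at most $CR_j^2$ and third derivative of norm at most $CR_j$. For small $R_0$, it follows inductively that every $f_j$ has a $1$-Lipschitz hessian lying between $I$ and $3I$. Moreover, $x_{j+1}=x_j+U_j^{-1/2}Y_j^{-1}b_j$, and $B_{j+1}$ lies in the part of $B_j$ where the cutoff equals $1$. Thus the construction can be continued, and every $f_j$ satisfies (2).

We choose the pairs $(Y_j,b_j)$ independently, together with a number $T\ge n/15$, so that the following holds: *given $f_j$, any $T$ adaptively chosen evaluation points for $f_{j+1}$ meet $B_{j+1}$ with probability at most $R_j$.*

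For $n<16$, take $T=1$, $Y_j=I$, and $b_j$ uniform on the segment from $0$ to $R_j^3e_1$. The probability in question is at most $4R_{j+1}/R_j^3\le R_j$.

For $n\ge16$, take $T=\lfloor n/2\rfloor$, $b_j=R_j^3e_1$ and $\nu=\lceil100n/R_j^4\rceil$. Let $Y_j$ be $W/\nu$, conditioned on $\|W/\nu-I\|\le R_j^2$. This condition has probability at least $1/2$, because all singular values of $X$ are within $\sqrt n+2$ of $\sqrt\nu$ with probability at least $1-2e^{-2}$ [9, Thm. II.13].

An evaluation is supplied by the single product $Y_jy$. A point of $B_{j+1}$ has $\|y-Y_j^{-1}b_j\|\le2R_{j+1}$, while $\|Y_j^{-1}b_j\|\ge R_j^3/2$. The base of the power in lemma (27) is at most $R_j^{-6}$. By Markov's inequality, the probability in question is at most

$$2\,R_j^{-3n}\cdot\frac{16R_{j+1}^2}{R_j^6}\le R_j.$$

Now run a method on $f_J$, counting its output as an evaluation point. Outside $B_j$ we have $f_J=f_j$. If the first $jT$ points miss $B_j$, then they and their answers are determined by $f_j$. The next $T$ points are answered by $f_{j+1}$ until one of them meets $B_{j+1}$. By induction, the first $JT$ points all miss $B_J$ with probability at least $1-\sum_jR_j>1/2$.

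Hence $N\ge JT$ whenever $\varepsilon\le R_J^2/2$. Take the largest such $J$, or $J=0$ if there is none. Then $\varepsilon>R_{J+1}^2/2$, so that $\ln\ln(1/\varepsilon)\le C+(J+1)\ln(5n)$. The result follows. ¤

**30. Theorem:** Let assumption (9) hold, and let $M'=\max\{1,M/m^5\}$. Then

$$c\min\{G,S(M')\}\le N\le C\min\{G,S(M)\}.$$

If $M\ge m^6$ or $n\ge m\ln m$, then $N\asymp\min\{G,S(M)\}$. In every case, the two bounds differ by a factor of at most $C\ln(n+1)$.

**Proof:** The upper bound follows from theorems (8) and (13). For the lower bound, it suffices to prove $N\ge c\min\{G,s\}$ for each of the three terms $s$ of $S(M')$.

For $s=n$, this is lemma (28). For the last term, use lemma (29) if that term exceeds a sufficiently large multiple of $n$, and lemma (28) otherwise.

For $s=m\ln M'$, let $Z=\min\{L/(m^2\varepsilon),M/m^5\}$. Then $\min\{G,s\}\le m\ln(2+Z)$. If $Z<C_164^6$, this is at most $Cm$, and lemma (28) suffices. Otherwise, let $J\ge2$ be the largest integer with $C_164^{3J}\le Z$. Take $d$ as in the proof of theorem (26), and let $\lambda=\max\{1,\varepsilon\,64^{2J}\}$. Since $C_1d^2\le L$, $d\le m$ and $\lambda\le64^{2J}$, the conditions (25) hold. Lemma (24) gives $N\ge cm\ln(2+Z)$.

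Finally, $\ln M\le\ln M'+5\ln m$. This gives $S(M)\le6S(M')$ under either of the two stated conditions, and $S(M)\le(1+5\ln m)S(M')$ always. ¤

The following special case, in which $m=\sqrt L$, tells us how long the gradient phase must last.

**31. Corollary:** Let assumption (9) hold with $L\le n^2$ and $M\ge L^3$. If

$$\sqrt L\,\ln(1/\varepsilon)\le n+\sqrt L\,\ln M,$$

then every method needs at least $c\sqrt L\,\ln(1/\varepsilon)$ evaluations in the worst case. Up to a constant factor, this is the number used by the accelerated gradient method. ¤

## Conclusion

For smooth convex functions, theorem (26) determines the number of evaluations up to absolute constants in every dimension, once $L/\mu$ and $L/\varepsilon$ exceed a constant. With strong convexity and a Lipschitz hessian, theorem (30) shows that, under its conditions, one of two strategies is optimal up to a constant factor. One either keeps to a linearly convergent method throughout, or switches once to Polak's secant iteration. The hessian bound in lemma (22) is what permits the hard construction to be repeated without increasing the dimension.

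Three limitations should be stated. When $n<m\ln m$ and $M<m^6$, we have determined the count for a Lipschitz hessian only to within a factor of order $\ln(n+1)$. Our constants are large, and we have not tried to reduce them. Lastly, we have counted only evaluations in exact arithmetic: the centroids needed when $m=n$ are expensive to compute, and the increment $\delta$ in algorithm (12) takes no account of rounding.

## REFERENCES

[1] Z. Allen-Zhu and L. Orecchia, "Linear coupling: an ultimate unification of gradient and mirror descent," Proc. ITCS (2017).

[2] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," J. Mach. Learn. Res. 17 (2016).

[3] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," Math. Programming 178, 327-360 (2019).

[4] G. Braun, C. Guzmán and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," IEEE Trans. Inform. Theory 63, 4709-4724 (2017).

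[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," Proc. COLT (2020).

[6] R. P. Brent, "Some efficient algorithms for solving systems of nonlinear equations," SIAM J. Numer. Anal. 10, 327-344 (1973). (Background on the efficiency per evaluation of secant methods.)

[7] S. Bubeck, "Convex optimization: algorithms and complexity," Found. Trends Mach. Learn. 8, 231-357 (2015).

[8] S. Bubeck and Y. T. Lee, "Black-box optimization with a politician," Proc. ICML (2016).

[9] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317-366.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," J. Complexity 31, 1-14 (2015).

[11] N. Halko, P. G. Martinsson and J. A. Tropp, "Finding structure with randomness," SIAM Review 53, 217-288 (2011).

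[12] R. Jiang, Q. Jin and A. Mokhtari, "Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence," Proc. COLT (2023).

[13] J. Langford and J. Shawe-Taylor, "PAC-Bayes and margins," Proc. NIPS (2002).

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," Random Structures Algorithms 30, 307-358 (2007).

[15] R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, New York, 1982.

[16] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[17] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[18] E. Polak, "A modified secant method for unconstrained minimization," Math. Programming 6, 264-280 (1974).

[19] A. Rodomanov and Yu. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," Math. Programming 194, 159-190 (2022).

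[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," Proc. NIPS (2016).

[21] X. Zhang, L. Chen, C. Liu and J. Zhang, "Near-optimal convex optimization with lazy second-order oracles," arXiv:2610.03222 (2026).
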